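\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Real}{\mathbb R}
\newcommand{\Tor}{\mathbb T}
\newcommand{\grad}{\operatorname{grad}}
\def\calA{{\cal A}}
\def\calB{{\cal B}}
\def\calD{{\cal D}}
\def\calK{{\cal K}}
\def\calM{{\cal M}}
\def\calN{{\cal N}}
\def\calR{{\cal R}}
\def\calS{{\cal S}}
\def\calU{{\cal U}}
\def\bfe{{\bf e}}
\def\bfv{{\bf v}}
\def\bfx{{\bf x}}
\def\bfz{{\bf z}}

\title{\LARGE\bf The Domain of Attraction of a Lossless Power System Can Be Impossible to Compute or Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of Zubov's equation characterizes the domain of attraction, and it can be approximated from simulation data. We ask whether the domain itself can be approximated up to a set of small volume. In Theorem \ref{thm_main}, we prove that there is a lossless network of identical generators, with rational parameters and an exponentially stable operating point, for which no algorithm can do so to a prescribed accuracy. The fraction of stable states in the sampling region is not a computable number. The number of neurons needed to classify all but a fraction $1/k$ of the states grows faster than every computable function of $k$, for any depth and any real weights. So does the threshold at which Zubov's integral may be truncated. These conclusions persist under small changes of the parameters, including losses, that preserve a finite permutation symmetry of the network. The proof combines a counting algorithm that tolerates inexact arithmetic, a memory protected by symmetry, and a realization of gradient flows by swing equations.
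\end{abstract}

\section{Introduction}
The transient stability problem asks which states of a power system return to the operating point. These states form the domain of attraction (DOA). It is approximated in practice by Lyapunov functions, by semidefinite programming \cite{josz}, and by neural networks \cite{gruene,kang,liu1}. Its relative volume, known as basin stability, is estimated by sampling \cite{menck}. Kang, Sun and Xu \cite{kang} write a solution of Zubov's equation \cite{zubov} as $V=\tanh(\alpha I)$, where $I$ is an integral along trajectories. The DOA is the set where $I$ is finite. Their algorithm declares a state unstable when the integral passes a threshold $M$, which is chosen from data. The stable states lost in this way lie in a boundary layer that shrinks as $M$ grows. For power systems, they prove that a finite horizon version of $V$ is approximated by $N$ neurons with error $O(N^{-1/2})$. It has since been proved that sublevel sets of neural Lyapunov functions can exhaust the DOA \cite{liu2}. These results leave a basic question open. How large must $M$ and $N$ be to classify all but a fraction $\epsilon$ of the states?

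Negative results are known for specially designed systems. Polynomial Lyapunov functions can require exponential degree \cite{zhao}. Smooth systems can simulate Turing machines \cite{moore}, and long-term statistics can be noncomputable \cite{rojas}. The closest results are those of Zhong \cite{zhong} and of Gra\c ca and Zhong \cite{graca1,graca2}, who construct smooth and analytic systems with a noncomputable DOA. The example in \cite{graca2} survives perturbation, but it stores integers in unbounded coordinates. Simulations on compact manifolds \cite{cardona,tao} use an exactly prescribed vector field. There is a reason for this division: on a compact space, a computation that tolerates arbitrary small noise can only recognize decidable sets \cite{bournez}. The swing equations offer neither unbounded coordinates nor a free choice of vector field. Their trajectories are bounded modulo $2\pi$, and their coupling is sinusoidal. Without losses, the coupling is also reciprocal and has a local energy function.

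In this paper, we show that for one fixed lossless power system neither $M$ nor $N$ admits any computable bound. The contributions are: (a) a flow on a compact manifold that carries out arbitrarily long computations for almost all initial states in open sets, and continues to do so under every small perturbation that respects a finite symmetry group; (b) a proof that lossless networks of identical generators approximate every gradient flow of a circle-valued function, together with its symmetries; (c) the resulting theorem that the DOA of a power system cannot be effectively approximated in volume.

The main idea is to store a number in the direction of a very short planar vector. Symmetry forces the two components to shrink at the same rate, so the number does not drift while it is unused. Each access still causes an error, which is removed by coding integers as towers of exponentials. The use of symmetry to make a flow follow a directed graph comes from the theory of heteroclinic networks \cite{ashwin}. Our use of an adapted metric and an isometric embedding follows an idea of Tao \cite{tao}.

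\section{The boundary layer and the complexity of the DOA}
\label{sec_main}
Consider the classical model of $m$ generators,
\begin{equation}
\label{eq_swing}
H_i\ddot\theta_i+D_i\dot\theta_i=P_i-\sum_{j\neq i}\big[B_{ij}\sin(\theta_i-\theta_j)+G_{ij}\cos(\theta_i-\theta_j)\big],\qquad 1\le i\le m.
\end{equation}
Here $H_i>0$ is the inertia, $D_i>0$ the damping and $P_i$ the net power injection. The internal voltages are absorbed in the symmetric matrices $B$ and $G$. The network is lossless if $G=0$. The state is
\[
\bfx=(\theta_1-\theta_m,\dots,\theta_{m-1}-\theta_m,\dot\theta_1,\dots,\dot\theta_m)\in\Tor^{m-1}\times\Real^m,\qquad \Tor=\Real/2\pi\mathbb Z,
\]
and $\phi(t,\bfx)$ denotes the flow. Let $\bfx^*$ be an exponentially stable equilibrium with DOA $\calD$. Let $\mu$ be the uniform probability measure on the sampling region
\[
\calR=[-\pi,\pi]^{m-1}\times[-1,1]^m .
\]

\noindent\textbf{Assumption 1.} The function $W$ is locally Lipschitz, vanishes at $\bfx^*$, and has a positive lower bound outside each neighborhood of $\bfx^*$.\\

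The squared distance to $\bfx^*$ is an example. Following \cite{kang}, put
\[
I(\bfx)=\int_0^\infty W(\phi(t,\bfx))\,dt,\qquad V(\bfx)=\tanh(\alpha I(\bfx)),\qquad\alpha>0.
\]
Then $\calD=\{I<\infty\}=\{V<1\}$.

\begin{definition}
(a) The truncation threshold is
\[
M(\epsilon)=\inf\{M\ge0;\ \mu(\{M<I<\infty\})\le\epsilon\}.
\]
(b) A measurable set $\calA\subset\calR$ has complexity at most $K$ if its intersection with every straight line is a union of at most $K$ intervals. The least complexity of a set with $\mu(\calA\triangle\calD)\le\epsilon$ is denoted by $K(\epsilon)$.\\
(c) A sequence $b_k$ outgrows all computable functions if, for every computable $f:\mathbb N\to\mathbb N$, we have $b_k>f(k)$ for all sufficiently large $k$.\\
(d) A real number is computable if an algorithm, given $k$, returns a rational number within $1/k$ of it.
\end{definition}

Both $M(\epsilon)$ and $K(\epsilon)$ are finite for $\epsilon>0$, the latter because $\calD$ is open.

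\begin{theorem}
\label{thm_main}
There is a connected network (\ref{eq_swing}) with $H_i=D_i=1$, $G=0$, rational $B_{ij}\ge0$, and rational $P_i$ summing to zero, which has an exponentially stable equilibrium $\bfx^*$ with the following properties.
\begin{enumerate}[label={(\arabic*)}]
\item For every $W$ satisfying Assumption 1, $M(1/k)$ outgrows all computable functions.
\item $K(1/k)$ outgrows all computable functions.
\item For some $c>0$, no algorithm distinguishes the rational cubes $\calB\subset\calR$ that are disjoint from $\calD$ from those with $\mu(\calB\cap\calD)\ge c\,\mu(\calB)$.
\item The number $\mu(\calD)$ is not computable.
\end{enumerate}
Furthermore, the parameters $(H,D,P,B,G)$ are invariant under a finite group $\Gamma$ of permutations of the generators. Items (1)--(3) hold for all $\Gamma$-invariant parameters in a neighborhood, and item (4) holds for all computable ones among them.
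\end{theorem}

In the next statement, a classifier is a program that reads digits of $\bfx$ and returns a label, stable or unstable, for almost every $\bfx\in\calR$.

\begin{corollary}
\label{cor_learning}
The network of Theorem \ref{thm_main} has the following properties.
\begin{enumerate}[label={(\arabic*)}]
\item Let $N(k)$ be the least number of neurons in a feedforward network that has a sublevel set $\calA$ with $\mu(\calA\triangle\calD)\le1/k$. The activations may be ReLU, hyperbolic tangent or logistic, and the depth and real weights are arbitrary. Then $N(k)$ outgrows all computable functions. So does the least degree of a polynomial or rational function with such a sublevel set.
\item No randomized algorithm, given $k$, returns with probability at least $2/3$ a classifier whose error has measure at most $1/k$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark.} An algorithm in item (2) knows the model. It may generate any finite amount of simulation data and train for any finite time. There is no conflict with the approximation theorem of \cite{kang}. A uniform approximation of $V$ does not distinguish the value $1$ from values very close to $1$. Theorem \ref{thm_main} says that the volume on which this distinction matters tends to zero at no computable rate.\\

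Theorem \ref{thm_main} and Corollary \ref{cor_learning} are proved in Section \ref{sec_proof}.

\section{A counting algorithm based on inexact registers}
\label{sec_algorithm}
A two-counter machine holds two nonnegative integers. An instruction either increments a counter, or tests it for zero, decrements it if possible, and branches on the test. By Minsky's theorem \cite{minsky}, we can fix such a machine and a computable injective coding of Turing machines by integers with the following property. Started from $(n,0)$, it halts if and only if the Turing machine with code $n$ halts on the blank tape, and it takes at least as many steps. Let $h(n)\le\infty$ be its number of steps.

A flow cannot add exactly. We therefore consider finite programs acting on five real registers under the following rules.\\

\noindent\textbf{Assumption 2.} Each instruction other than halt names one register and an increment $\kappa\in\{-1,1\}$. It adds $\kappa$ to the register with an error of at most $10^{-6}$, and leaves the other registers unchanged. It then branches on an answer, \emph{low} or \emph{high}. The answer is low if the new value is at most $0$, high if it is at least $1$, and arbitrary otherwise.\\

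The errors may be chosen adversarially. A register is \emph{empty} if its value is in $[-2,2]$. In the following subroutines, registers 4 and 5 are work space, and they are left empty after use.
\begin{itemize}
\item \emph{Drain.} Decrement until the answer is low. From a value $a\ge1$, this leaves the register empty. The number of decrements differs from $a$ by at most $2+2\cdot10^{-6}a$.
\item \emph{Move.} Drain, and increment an empty register once per decrement. The result differs from $a$ by at most $5+10^{-5}a$.
\item \emph{Double, Halve.} Drain, and increment register 5 twice per decrement, or once per two decrements. Then move it back. If the intended result is at least $900$, the relative error is below $2\%$.
\item \emph{Size test.} From a value $a\ge1$, decrement $10^4$ times, stopping early at a low answer. Then increment the same number of times. Report \emph{small} if a low answer occurred, and \emph{large} otherwise. The value changes by at most $0.02$. Large implies $a>10^4-1$, and small implies $a<10^4+2$.
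\item \emph{Exp.} Increment register 4 five hundred times. Drain the given register, doubling register 4 after each decrement. Move register 4 to the given register.
\item \emph{Log.} While the size test reports large, halve the given register and increment register 4. Then drain the given register and move register 4 to it.
\end{itemize}
Each doubling or halving changes the binary logarithm by an amount between $0.97$ and $1.03$. Hence all possible results satisfy
\begin{align}
2^{a/2}&\le \mathrm{Exp}(a)\le2^{2a}, &&\text{if } a\ge495,\label{eq_exp}\\
\tfrac12\log_2a&\le\mathrm{Log}(a)\le2\log_2a, &&\text{if } a\ge2^{200}.\label{eq_log}
\end{align}

\noindent\textbf{Algorithm 1.} Counter $i\in\{1,2\}$ is kept in register $i$. To \emph{rebuild} this register, do the following.
\begin{enumerate}
\item Increment the empty register 3 five hundred times.
\item While the size test of register $i$ reports large, apply Log to register $i$ and Exp to register 3.
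\item Drain register $i$ and move register 3 to it.
\end{enumerate}
The program first rebuilds register 1 and then follows the two-counter machine. For an increment, it rebuilds the register with one extra Exp after Step 2. For a conditional decrement, it uses the size test as the zero test, applies Log if the report is large, and rebuilds the register.\\

Let $u_0=500$ and $u_{j+1}=2^{u_j}$. The registers \emph{hold the input $n$} if register 1 is in $[0.6u_n,u_n]$, register 2 is in $[495,505]$, and the others are empty.

\begin{lemma}
\label{lem_program}
In every run of Algorithm 1 on the input $n$ that obeys Assumption 2, all values are at least $-2$. The run halts if and only if $h(n)<\infty$. It executes at least $h(n)+u_n/2$ instructions.
\end{lemma}

\noindent{\it Proof.} Call $a_0,\dots,a_j$ a chain if $495\le a_0\le505$ and $2^{a_l/2}\le a_{l+1}\le2^{2a_l}$ for $l<j$. A value \emph{represents} $j$ if it is within a factor $5$ of the last term of such a chain. The initial values represent $n$ and $0$. Up to two size tests keep such a value within a factor $8$ of $a_j$.

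If $j=0$, the value is between $60$ and $4040$, so the size test reports small. If $j\ge1$, it exceeds $2^{200}$, so the test reports large. In that case (\ref{eq_log}) places the result of Log in
\[
\left[\tfrac12\left(\tfrac12a_{j-1}-3\right),\ 2(2a_{j-1}+3)\right]\subset\left[\tfrac15a_{j-1},\ 5a_{j-1}\right].
\]
Thus the result represents $j-1$, and the factor $5$ does not deteriorate. The loop in Step 2 runs exactly $j$ times. By (\ref{eq_exp}), the values of register 3 form a new chain. The rebuilt register therefore represents $j$, or $j+1$ after the extra Exp.

By induction, the run follows the two-counter machine. Decrements are applied only to positive values, which gives the lower bound $-2$. The first rebuild drains register 1, and this takes at least $u_n/2$ instructions. $\blacksquare$

\section{A system of ODEs that executes the algorithm}
\label{sec_flow}
We construct the system from registers, a controller and a clock.\\

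\noindent\textbf{Registers.} A register is a vector $\bfv=(v_1,v_2)\in\Real^2$. Its size and its value are
\[
\rho=v_1^2+v_2^2,\qquad a=\ln|v_1/v_2|-5.
\]
The sign changes and the exchange of $v_1$ and $v_2$ generate a group of order eight. Let $\Gamma$ be the product of five copies of this group, one for each of $\bfv_1,\dots,\bfv_5$. It acts trivially on all other variables in this section. A vector field is called equivariant if it is preserved by the action.

Choose a smooth equivariant field $Z$ on $\Real^2$ tangent to the circles, and a smooth invariant function $\tau$ with $|\tau|\le1$. In the region $1/4\le\rho\le2$, $-4\le a\le\infty$, we require
\[
Z=\rho^{-1}(v_1v_2^2,\,-v_2v_1^2),\qquad \tau=-1\ \text{ if } a\le\tfrac14,\qquad\tau=1\ \text{ if } a\ge\tfrac34 .
\]
In this region, $Z$ increases $a$ at unit rate.\\

\noindent\textbf{Controller.} The controller moves in $\Real^3$. Each instruction, including halt, is given a \emph{cell}. The cells are disjoint copies of $[-2,9]\times[-1,1]^2$ with coordinates $(s,y,p)$. In the cell of an instruction that adds $\kappa$ to register $i$, the equations are
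\begin{equation}
\label{eq_cell}
\begin{aligned}
&\dot s=b(s,\rho_i),\qquad \dot y=\beta(s)y+\tfrac1{10}\zeta(s-1)\tau(\bfv_i),\qquad\dot p=-p,\\
&\dot\bfv_i=\big(\chi(s)(2-\rho_i)-1\big)\bfv_i+\kappa\,\zeta(s)Z(\bfv_i),\qquad\dot\bfv_j=-\bfv_j\quad(j\ne i).
\end{aligned}
\end{equation}
The smooth functions in (\ref{eq_cell}) are chosen as follows.
\begin{itemize}
\item $0\le\chi\le1$, with $\chi=1$ on $[-1,5]$, and $\chi=0$ near $s=-2$ and for $s\ge6$.
\item $0\le\zeta\le2$, with support in $[2,3]$ and integral $1$.
\item $|\beta|\le1$, with $\beta=-1$ for $s\le6$ and $\beta=1$ for $s\ge7$.
\item For $s\le2$, $b$ is a convex combination of $-s$ and $1$. It equals $-s$ if $s\le1$ and $\chi\rho_i\le1/4$, and it equals $1$ if $\chi\rho_i\ge1/2$. For $s\ge2$, $b$ depends only on $s$. It equals $1$ on $[2,7]$, is positive on $[7,8)$, and equals $8-s$ for $s\ge7.5$.
\end{itemize}
In the halting cell, $\dot s=1$ for $s\le7$, $\dot s=b(s)$ for $s\ge7$, and $\dot y=-y$, $\dot p=-p$, $\dot\bfv_j=-\bfv_j$.

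The \emph{entrance} of a cell is the square $s=-2$, $|y|,|p|<10^{-3}$. An instruction cell has a low and a high \emph{exit}, namely the parts of the faces $y=-1$ and $y=1$ where $s\ge7$. Join each exit to a part of the entrance of the next instruction by a flow box, called a \emph{tube}, with transit time $10$. In three dimensions the tubes can be made disjoint. In the tubes, $\dot\bfv_j=-\bfv_j$ for all $j$. We use these equations where all $\rho_j\le2$, and extend them to a smooth equivariant field $Y$ on the compactification $\calN=S^3\times(S^2)^5$.\\

\noindent\textbf{Clock.} Let $L\ge1$ be a Lipschitz constant of the time-one map $Y_1$ of $Y$. Choose a symmetric matrix $A\in SL_2(\mathbb Z)$ with an eigenvalue $\lambda>4L$. Let $\Sigma$ be the mapping torus of $A:\Tor^2\to\Tor^2$, let $S$ be its suspension field, and let $\psi:\Sigma\to\Tor$ be the projection, with $\dot\psi=2\pi$ along $S$. Choose disjoint closed balls $O_+,O_-\subset\Sigma$ whose interiors meet every fiber of $\psi$. Thin neighborhoods of two disjoint nonperiodic orbit segments of duration $2$ will do. Let $\sigma$ denote coordinates identifying either ball with the unit ball.

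Put $\calM=\calN\times\Sigma$. Let $\calK\subset\calM$ be the set where the controller is in a cell or tube and all $\rho_j\le2$, with one restriction: in the part $s>4$ of the halting cell, the clock must lie in $O_+\cup O_-$. On $\calK$ define $X=(Y,S)$, except in the part $s\ge3$ of the halting cell. There we replace $S$ by
\[
\chi_1(s)S-\chi_2(s)\sigma .
\]
Here $0\le\chi_1,\chi_2\le1$, with $\chi_1=1$ for $s\le3$, $\chi_1=0$ for $s\ge4$, $\chi_2=0$ for $s\le5$, and $\chi_2=1$ for $s\ge6$. Thus the clock stops when the program halts. The field $X$ has two hyperbolic sinks $\bfz_\pm$, at $s=8$ over the centers of $O_\pm$.

Let $\calS_n$ be the set of points in the section $\{\psi=0\}=\calN\times\Tor^2$ whose registers hold the input $n$, whose controller is in the cell of the first instruction, and which satisfy
\[
-1.5<s<-1,\qquad|y|,|p|<10^{-3},\qquad0<\rho_j<10^{-2}.
\]
Write a tangent vector of the section as $w_u+w_\perp$, where $w_u$ is along the expanding eigenvector of $A$ and $w_\perp$ is orthogonal to it. An \emph{$\eta$-curve} is a regular $C^2$ curve whose tangents satisfy $\|w_\perp\|\le\eta\|w_u\|$.

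\begin{theorem}
\label{thm_flow}
The field $X$ extends to $\calM$ in the form $X=\grad_g(\psi+F)$, where the metric $g$ and the function $F:\calM\to\Real$ are smooth and $\Gamma$-invariant. Moreover, there are $\delta,\eta>0$ such that the following holds for every equivariant field $X'$ with $\|X'-X\|_{C^3}<\delta$. Let $\calD'$ be the DOA of the sink of $X'$ near $\bfz_+$.
\begin{enumerate}[label={(\arabic*)}]
\item No trajectory from $\calS_n$ is in the halting cell at a time $0\le t<2h(n)$.
\item If $h(n)<\infty$, almost every trajectory from $\calS_n$ enters the halting cell.
\item For every curvature bound there are $c,C>0$, independent of $n$, with the following property. Let $h(n)<\infty$ and $\ell_n=C\,2^{-h(n)}16^{-u_n}$. Let $\bfz$ lie on an $\eta$-curve in $\calS_n$ obeying that bound, farther than $\ell_n$ from its ends. If the trajectory of $\bfz$ enters the halting cell, then $\bfz$ is interior to an arc of length at most $\ell_n$, of which a fraction at least $c$ is in $\calD'$ and a fraction at least $c$ is not.
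\end{enumerate}
\end{theorem}

We first prove the estimate that protects a register while it is unused.

\begin{lemma}
\label{lem_memory}
Let $X'$ be equivariant and $\|X'-X\|_{C^3}<\delta$. For each register, the axes $v_1=0$ and $v_2=0$ are invariant under $X'$. Off the axes in $\calK$, the contribution of $X'-X$ to $\frac{d}{dt}\ln\rho$ is $O(\delta)$, and its contribution to $\dot a$ is $O(\delta\rho)$.
\end{lemma}

\noindent{\it Proof.} Fix all other variables, and let $(E_1,E_2)$ be the components of $X'-X$ in this register. By equivariance, $E_1$ is odd in $v_1$ and even in $v_2$, and $E_2(v_1,v_2)=E_1(v_2,v_1)$. Hence
\[
E_1=v_1E(v_1,v_2),\qquad E_2=v_2E(v_2,v_1),
\]
where $E$ is even in each variable and $\|E\|_{C^2}=O(\delta)$. The same parity argument for $X'$ shows that the axes are invariant. The estimate for $\ln\rho$ is immediate. Since $\nabla E(0)=0$, the contribution to $\dot a$ is $E(v_1,v_2)-E(v_2,v_1)=O(\delta\rho)$. $\blacksquare$\\

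\noindent{\it Proof of Theorem \ref{thm_flow}.} We begin with the gradient form. On $\calK$, set $F=0$ outside the halting cell. In that cell, for $s\le4$, set $F=F_0(s)$, where $F_0$ is nondecreasing, vanishes for $s\le2$, and has positive derivative for $s\ge3$. Over either ball $O_\pm$, the angle $\psi$ has a real lift. Consider there
\[
\Theta_1=\psi+F_0(s),\qquad\Theta_2=C_0-\tfrac12\Big((s-8)^2+y^2+p^2+\sum_j\rho_j+\|\sigma\|^2\Big).
\]
For $4\le s\le5$, both functions increase strictly along $X$, and $\Theta_2>\Theta_1$ if $C_0$ is large. Let $\psi+F$ pass from $\Theta_1$ to $\Theta_2$ by a monotone cutoff in $s$ inside this interval, and equal $\Theta_2$ afterwards. Extend $F$ invariantly to $\calM$, and put $\omega=d\psi+dF$. Then $\omega(X)>0$ on $\calK\setminus\{\bfz_\pm\}$.

Near $\bfz_\pm$, the Euclidean metric satisfies $g(X,\cdot)=\omega$. Where $\omega(X)>0$, the same identity holds for
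\[
g=\frac{\omega\otimes\omega}{\omega(X)}+g_0(Q\,\cdot,Q\,\cdot),
\]
where $g_0$ is any metric and $Q$ projects onto $\ker\omega$ along $X$. The identity is preserved by partitions of unity and by averaging over $\Gamma$. We obtain an invariant metric on $\calM$ for which $\grad_g(\psi+F)=X$ on $\calK$.

(1) Consider a trajectory of $X'$ at the entrance of an instruction cell, with $0<\rho_j<10^{-2}$ and finite register values at least $-3$. A start in $\calS_n$ is treated in the same way. Let $i$ be the register named by the instruction. By Lemma \ref{lem_memory}, the motion has four stages when $\delta$ is small.

\emph{Waiting.} The trajectory reaches $s=-1$ within one time unit, with $\rho_i<1/4$. From then until $s=5$,
\[
\tfrac{d}{dt}\ln\rho_i=2(1-\rho_i)+O(\delta).
\]
While $\rho_i\le1/4$, we have $\dot s=-s+O(\delta)$, and hence $s\le O(\delta)$. This wait is finite, although it may be very long. The growth of $\rho_i$ from $1/4$ to $1/2$ takes less than $0.6$ time units, so it ends with $s<1$. Afterwards $\dot s=1+O(\delta)$ until $s=7$, and $1/2\le\rho_i\le1+O(\delta)$ until $s=5$.

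\emph{Adding.} During $2\le s\le3$, the value $a_i$ changes by $\kappa+O(\delta)$.

\emph{Testing.} We have $|y|\le10^{-3}$ at $s=3$, and $|y|\le0.11$ until $s=7$. Suppose that $a_i\ge1$ at $s=3$. Then $\tau=1$ during $3\le s\le4$, so $y\ge0.03$ at $s=4$ and $y\ge10^{-3}$ at $s=7$. In the same way, $a_i\le0$ gives $y\le-10^{-3}$ at $s=7$.

\emph{Branching.} For $s\ge7$, we have $\dot y=y+O(\delta)$, and all $\rho_j$ decay exponentially. The trajectory either stays in the cell forever or leaves through an exit. It takes the high exit if $a_i\ge1$ at $s=3$, and the low exit if $a_i\le0$. It crosses in a fixed compact subset of the interior of the exit. It therefore follows the tube and reaches the next entrance with all $\rho_j<10^{-2}$.

Record $a_i$ at time zero, and whenever $s=3$ in a cell that names register $i$. Between consecutive records, $\rho_i$ decays exponentially and later grows exponentially up to $1/4$, apart from intervals of bounded total length. Thus $\int\rho_i\,dt$ between records is bounded by a constant. \emph{This constant is independent of the elapsed time and of the number of other instructions executed.} By Lemma \ref{lem_memory}, consecutive records differ by $\kappa+O(\delta)$, and the drift between additions is $O(\delta)$.

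For small $\delta$, the records and exits obey Assumption 2. By Lemma \ref{lem_program}, the records are at least $-2$, so the argument applies again at the next entrance. The trajectory thus executes a run of Algorithm 1, unless it stays forever in one branching stage. Each instruction takes at least $9$ time units. This proves (1).

(2) If a trajectory stays forever in a branching stage, then $|y|=O(\delta)$ there. It eventually remains within $O(\delta)$ of
\[
\Lambda=\{s=8,\ y=p=0,\ \bfv_1=\dots=\bfv_5=0\}\times\Sigma .
\]
This is a basic hyperbolic set of $X$, being the product of a hyperbolic saddle and a transitive Anosov flow. By structural stability, the maximal invariant set $\Lambda'$ of $X'$ near $\Lambda$ is also a basic hyperbolic set, and the trajectory converges to it. We have $|y|=O(\delta)$ on $\Lambda'$, whereas its local unstable manifolds extend a fixed distance in $y$. So $\Lambda'$ is not an attractor. For a $C^2$ flow, the stable set of a basic hyperbolic set that is not an attractor has measure zero \cite[Theorem 5.6]{bowen}. This set is invariant, so it also has measure zero in the section. There are finitely many cells, and Lemma \ref{lem_program} gives (2).

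(3) Consider a straight segment of length $2\ell$ in the expanding direction of the section. Suppose its center is in the halting cell and satisfies
\begin{equation}
\label{eq_window}
0\le s\le2,\qquad|y|,|p|\le\tfrac12,\qquad\rho_j\le1 .
\end{equation}
Under $X$, its clock component stops as a segment of irrational slope in one fiber of $\psi$. Each of $O_\pm$ contains a disc of a fixed radius in every fiber. We can therefore fix $\ell$ so large that the stopped segment always meets the interiors of both balls. The original segment then meets the DOAs of both $\bfz_+$ and $\bfz_-$.

These segments form a compact family, and convergence to a hyperbolic sink is an open condition on the point and the field. Hence there is $c_1>0$ such that, for small $\eta$ and $\delta$, every $\eta$-curve of length $2\ell$ centered in (\ref{eq_window}) contains an arc of length $c_1$ in $\calD'$ and another in the DOA of the other sink.

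Before the clock slows down, the return map $\Phi$ of $X'$ to the section is $O(\delta)$-close in $C^2$ to $Y_1\times A$. Recall that $\lambda>4L$. If $\delta$ is small compared with $\eta$, then $\Phi$ maps $\eta$-curves to $\eta$-curves and expands their length by at least $2$. Write such a curve as a graph over the expanding coordinate. By the chain rule, a bound $q$ on its second derivative gives the bound $q/2+C_1$ for its image. Curvature therefore stays bounded under iteration, and the logarithm of the expansion factor is uniformly Lipschitz along all images. If the $r$th image of an arc has length $2\ell$, the lengths of the earlier images sum to at most $2\ell$. So the expansion factor of $\Phi^r$ varies along the arc by a bounded ratio, independent of $r$. This is the usual distortion estimate \cite{pesin}.

Let $r$ be the first return at which the trajectory of $\bfz$ satisfies (\ref{eq_window}) in the halting cell. It exists because $s$ advances by $1+O(\delta)$ per return. Lemma \ref{lem_program} and the duration of an instruction give $r\ge h(n)+4u_n$. Enlarge an arc around $\bfz$ until its $r$th image extends a length $\ell$ on each side of $\Phi^r(\bfz)$. During this enlargement, the $\calN$-components of all its images stay within $O(\eta\ell)$ of those of $\bfz$, so the preceding estimates apply. The arc has length at most $2\ell\,2^{-r}$. Pulling back the two arcs of length $c_1$ with bounded distortion proves (3). $\blacksquare$

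\section{Realization by power systems}
\subsection{Attracting invariant manifolds}
\begin{definition}
Let $\Gamma$ act on a closed manifold $\calM$ and on a manifold $\hat\calM$. An equivariant field $\hat X$ on $\hat\calM$ carries a field $X'$ on $\calM$ if there are an embedding $\iota:\calM\to\hat\calM$, a forward invariant neighborhood $\calU$ of $\iota(\calM)$, and a submersion $\pi:\calU\to\calM$ with the following properties. Both maps are equivariant and send trajectories to trajectories, $\pi\circ\iota$ is the identity, and $\iota(\calM)$ is exponentially stable and attracts $\calU$.
\end{definition}

This relation is transitive. If $\bfz$ is a hyperbolic sink of $X'$, then $\iota(\bfz)$ is exponentially stable. A point $\bfx\in\calU$ is in the DOA of $\iota(\bfz)$ if and only if $\pi(\bfx)$ is in the DOA of $\bfz$.

We use the following form of the singular perturbation theorem \cite[Theorem 9.1]{fenichel2}, combined with the persistence of normally hyperbolic manifolds and their stable fibers \cite{fenichel1,hps}.

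\begin{theorem}
\label{thm_fenichel}
(Fenichel's theorem) Let $X_f$ and $X_s$ be smooth equivariant fields. Suppose $X_f$ vanishes on a closed $\Gamma$-invariant submanifold $\calM$, and all normal eigenvalues of its linearization there have negative real parts. Let $X$ be the projection of $X_s$ onto $T\calM$ along the corresponding stable subspaces. Fix $r\ge1$ and $\delta>0$. For each sufficiently small $\varepsilon>0$, every equivariant field sufficiently close to $\varepsilon^{-1}X_f+X_s$ in $C^{r+2}$ near $\calM$ carries a field $X'$ with $\|X'-X\|_{C^r}<\delta$. The maps $\iota$ and $\pi$ are $C^r$.
\end{theorem}

Here $\pi$ is the projection along stable fibers. The invariant manifold and its fibers are locally unique, so they inherit the symmetry. We identify the manifold with $\calM$ through an equivariant tubular neighborhood.

\subsection{A lossless network approximation of gradient flows}
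\begin{theorem}
\label{thm_real}
Let a finite group $\Gamma$ act on a closed manifold $\calM$. Let $X=\grad_g(\psi+F)$, where the metric $g$ and the maps $\psi:\calM\to\Tor$ and $F:\calM\to\Real$ are smooth and invariant. For every $\delta>0$, there is a connected network (\ref{eq_swing}) with $H_i=D_i=1$, $G=0$, rational $B_{ij}\ge0$, and rational $P_i$ summing to zero, which has the following properties.
\begin{enumerate}[label={(\arabic*)}]
\item $\Gamma$ permutes the generators, fixes generator $m$, and preserves the parameters.
\item After a constant rescaling of time, every network with sufficiently close $\Gamma$-invariant parameters carries a field $X'$ with $\|X'-X\|_{C^3}<\delta$. The maps $\iota$ and $\pi$ are $C^3$, and $|\dot\theta_i|<1$ on $\iota(\calM)$.
\end{enumerate}
\end{theorem}

The following lemma shows that the potentials produced by auxiliary generators are dense.

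\begin{lemma}
\label{lem_dense}
Up to an additive constant, every smooth function on $\Tor^d$ can be approximated in $C^r$ by finite sums of terms
\begin{equation}
\label{eq_term}
-w\,\Big|1+a\sum_{j=1}^de^{\mathrm i(\theta_j-\xi_j)}\Big|,\qquad w>0,\quad0<a<1/d,\quad|\xi_j|\le\pi .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Put $z=\sum_je^{\mathrm i\theta_j}$ and $f_a=|1+az|=(1+az)^{1/2}(1+a\bar z)^{1/2}$. Fix a nonzero $k\in\mathbb Z^d$. Let $k_+$ and $k_-$ be the sums of the positive and negative parts of its entries. In the real Fourier coefficient $\hat f_a(k)$, the lowest power of $a$ is $a^{k_++k_-}$. Its coefficient is a positive multiple of $\binom{1/2}{k_+}\binom{1/2}{k_-}\neq0$. Thus $\hat f_a(k)\ne0$ for small $a$. With normalized measure on $\Tor^d$ and any phase $\varphi$,
\[
-\int\big(1+\cos(k\cdot\xi+\varphi)\big)f_a(\theta-\xi)\,d\xi=-\hat f_a(0)-\hat f_a(k)\cos(k\cdot\theta+\varphi).
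\]
The weight is nonnegative, so the Riemann sums are sums of terms (\ref{eq_term}). They converge in $C^r$. Since $\varphi$ is arbitrary, we obtain every real trigonometric polynomial up to a constant. These are dense. $\blacksquare$\\

\noindent{\it Proof of Theorem \ref{thm_real}.} Each step is either a small perturbation or an application of Theorem \ref{thm_fenichel}. We carry out the steps in order. Each one is made accurate enough, with enough derivatives, to lie within the perturbations allowed by the preceding steps. The conclusion then follows by transitivity.

\emph{Step 1: a flat metric.} We use Nash's spirals \cite{nash}. Write $g=\sum_lf_l^2\,d\varphi_l^2$ with finitely many smooth real functions. This is possible because, in a small chart, a metric is a combination of fixed squares of linear forms with smooth positive coefficients; a partition of unity whose squares sum to one joins the charts. Let $J$ have the components
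\[
\varepsilon f_l\cos(\varphi_l/\varepsilon),\qquad\varepsilon f_l\sin(\varphi_l/\varepsilon),
\]
together with $\varepsilon$ times the components of a fixed Euclidean embedding of $\calM$. The induced metric is $g+\varepsilon^2g_1$, with $g_1$ independent of $\varepsilon$.

Take the maps $|\Gamma|^{-1/2}J\circ\gamma$, $\gamma\in\Gamma$, as coordinates $\theta_1,\dots,\theta_{d-1}$, and put $\theta_d=\psi$. For small $\varepsilon$, this embeds $\calM$ in $\Tor^d$, and $\Gamma$ acts by permuting the first $d-1$ coordinates. Give $\Tor^d$ the metric $\sum_jD_j\,d\theta_j^2$, with $D_d=\varepsilon^2$ and all other $D_j=1$. The induced metric tends to $g$ in every $C^r$. So the induced gradient of $\psi+F$ tends to $X$.

\emph{Step 2: confinement.} Extend $F$ invariantly to $\Tor^d$. Let $U_0$ be a smooth invariant function equal, near $\calM$, to the squared distance from $\calM$. Apply Theorem \ref{thm_fenichel} with $X_f=-\grad U_0$ and $X_s=\grad(\theta_d+F)$. The projection onto $T\calM$ is orthogonal, so it gives the field of Step 1. It remains to realize a system
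\begin{equation}
\label{eq_flat}
D_j\dot\theta_j=P_j-\partial_jU(\theta),\qquad1\le j\le d,
\end{equation}
where $U$ is smooth and invariant, $P_d=1$, and the other $P_j$ vanish.

\emph{Step 3: transmission lines.} Approximate $U$ by Lemma \ref{lem_dense} and average the sum over $\Gamma$, so that $\Gamma$ permutes its terms. Introduce a reference bus at angle $0$. For each term (\ref{eq_term}), add the following generators.

Attach a path of three new generators to each $\theta_j$, and call the last angle $\vartheta_j$. Give each line of the path, with angle difference $\Delta$, the local potential
\[
-R\big(\cos\Delta-\Delta\sin(\xi_j/3)\big).
\]
This is a line of strength $R$, with opposite constant injections at its ends. The potential has a nondegenerate minimum at $\Delta=-\xi_j/3$. Add one more generator $\vartheta_0$. Join it to the reference bus with strength $w$, and to each $\vartheta_j$ with strength $wa$.

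Fix $\theta$, and use the $\Delta$'s and $\vartheta_0$ as variables. Divide the stationarity equations for the $\Delta$'s by $R$. At $1/R=0$, the equations have the nondegenerate solution
\[
\Delta=-\xi_j/3,\qquad\vartheta_j=\theta_j-\xi_j,\qquad\vartheta_0=\arg\Big(1+a\sum_je^{\mathrm i(\theta_j-\xi_j)}\Big).
\]
By the implicit function theorem, it continues for large $R$ to a nondegenerate local minimum depending smoothly on $\theta\in\Tor^d$. Up to a constant, the minimum value is (\ref{eq_term}) plus $O(1/R)$ in every $C^r$.

Give all new generators first order dynamics with damping $\varepsilon$. Apply Theorem \ref{thm_fenichel} to the graph of these minima, with the new angles as fast variables. The reduced field is (\ref{eq_flat}), with $U$ replaced by the sum of the minimum values. The network is connected and $\Gamma$-invariant.

\emph{Step 4: identical generators.} Replace the reference bus by a generator with very large damping, whose injection makes $\sum_iP_i=0$. In relative angles this is a small perturbation. Make all parameters rational by another small change, keeping the symmetry and the balance. Multiply all equations by a common integer so that every $D_i$ is an integer.

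Now split generator $i$ into $D_i$ generators, each with damping $1$ and injection $P_i/D_i$. Join each member of group $i$ to each member of group $j$ with strength $B_{ij}/(D_iD_j)$. Join the members of one group with strength $1/\varepsilon$, where $\varepsilon$ is rational. Theorem \ref{thm_fenichel} applies to the manifold on which each group has a single angle. The projection averages over groups and returns the previous equations. Choose generator $m$ in the reference group.

\emph{Step 5: inertia.} The system now has the form $\dot\theta=f(\theta)$. As in \cite{dorfler}, regard it as the singular limit of $\varepsilon\ddot\theta+\dot\theta=f(\theta)$. Theorem \ref{thm_fenichel} applies with the speeds as fast variables. Fix a small rational $\varepsilon$. In the time $t/\varepsilon$, the equation is $\ddot\theta+\dot\theta=\varepsilon f(\theta)$, and the speeds on the invariant manifold are $O(\varepsilon)$. This is the required network. Finally, a small $\Gamma$-invariant change of $(H,D,P,B,G)$ is an equivariant perturbation that is small in each $C^r$ on compact sets. $\blacksquare$

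\subsection{Is it possible to compute the domain of attraction?}
\label{sec_proof}
Apply Theorem \ref{thm_real} to the field $X$ and the number $\delta$ of Theorem \ref{thm_flow}. Fix any $\Gamma$-invariant parameters in the resulting neighborhood. Let $\bfx^*$ be the image under $\iota$ of the sink near $\bfz_+$. We first locate the inputs in the state space of the power system.

\begin{lemma}
\label{lem_cubes}
There are a computable sequence of rational cubes $\calB_n$ and constants $c,c_W>0$ such that, for all sufficiently large $n$, $\calB_n\subset\calR$ and the following hold.
\begin{enumerate}[label={(\arabic*)}]
\item $I\ge c_Wh(n)$ on $\calB_n$. In particular, $\calB_n\cap\calD=\emptyset$ if $h(n)=\infty$.
\item If $h(n)<\infty$ and $\calA$ has complexity at most $2^{h(n)}$, then $\mu((\calA\triangle\calD)\cap\calB_n)\ge c\,\mu(\calB_n)$. In particular, $\mu(\calD\cap\calB_n)\ge c\,\mu(\calB_n)$.
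\end{enumerate}
\end{lemma}

\noindent{\it Proof.} Let $\gamma\in\Gamma$ change the sign of the second component of register 1. Choose a point $\bfz_0$ of the section at which this component is zero. Let it satisfy strictly all conditions defining $\calS_n$, apart from the condition on the value of register 1. Then $\gamma$ fixes $\iota(\bfz_0)$.

Near $\iota(\bfz_0)$, let $\Pi$ be the map $\pi$ followed by the local projection to the section along the flow of $X'$. It is a $C^3$ submersion that commutes with $\gamma$, and $\bfx\in\calD$ if and only if $\Pi(\bfx)\in\calD'$. Since $\gamma$ permutes coordinates, there is a nearby rational point $\bfx_0$, interior to $\calR$, that is fixed by $\gamma$.

Let $\nu(\bfx)$ be the second component of register 1 at $\Pi(\bfx)$. Then $\nu(\bfx_0)=0$, and $d\nu(\bfx_0)\bfe_1\ne0$ for some coordinate vector $\bfe_1$. Let $\calB_n$ be the cube with center $\bfx_0+2^{-u_n}\bfe_1$ and side $4^{-u_n}$. On this cube, $|\nu|$ is comparable to $2^{-u_n}$. The value of register 1 is therefore $u_n\ln2+O(1)$. It follows that $\Pi(\calB_n)\subset\calS_n$ for large $n$.

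(1) By Theorem \ref{thm_flow}(1) and the continuity of $\pi$, a trajectory from $\calB_n$ stays outside a fixed neighborhood of $\bfx^*$ for a time proportional to $h(n)$. Assumption 1 gives the bound.

(2) Choose a vector $\bfe_2$ that $d\Pi(\bfx_0)$ maps to a nonzero vector in the expanding direction. For large $n$, each chord $J$ of $\calB_n$ parallel to $\bfe_2$ is mapped to an $\eta$-curve. The curvature is uniformly bounded, and arc length is uniformly comparable to length on $J$. By Theorem \ref{thm_flow}(2) and Fubini's theorem, almost every point of almost every chord leads to the halting cell.

On such a chord, apply Theorem \ref{thm_flow}(3). From a finite family of intervals one can select disjoint ones that cover at least half of its union. We obtain disjoint intervals in $J$, each of length $O(\ell_n)$, with total length at least $|J|/3-O(\ell_n)$. In each of them, $\calD$ and its complement both occupy a fraction at least $c_2>0$.

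The set $\calA\cap J$ has at most $2\cdot2^{h(n)}$ endpoints. Each interval that contains none of them is either inside $\calA$ or disjoint from it. Hence
\[
|(\calA\triangle\calD)\cap J|\ge c_2\big(|J|/3-O(2^{h(n)}\ell_n)\big)=c_2\big(|J|/3-O(16^{-u_n})\big).
\]
Integration over the chords gives the lower bound $c_2\big(1/3-O(4^{-u_n})\big)\mu(\calB_n)$. The last assertion is the case $\calA=\emptyset$. $\blacksquare$\\

\noindent{\it Proof of Theorem \ref{thm_main}.} (1) and (2). Let $\mathrm{BB}(j)$ be the largest number of steps taken by a $j$-state, two-symbol Turing machine that halts on the blank tape. This sequence outgrows all computable functions \cite{rado}. There are finitely many $j$-state machines. So there is a computable increasing sequence $k_j$ such that $1/k_j<c\,\mu(\calB_n)$ for all their codes $n$. Apply Lemma \ref{lem_cubes} to a machine that attains $\mathrm{BB}(j)$. For large $j$ and all $k\ge k_j$,
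\[
M(1/k)\ge c_W\mathrm{BB}(j),\qquad K(1/k)>2^{\mathrm{BB}(j)}.
\]
Let $f$ be computable. We may assume that it is nondecreasing. Both right-hand sides exceed $f(k_{j+1})$ for large $j$. Taking $k_j\le k<k_{j+1}$ proves both items.

(3) By Lemma \ref{lem_cubes}, such an algorithm applied to $\calB_n$ would decide whether $h(n)<\infty$ for all but finitely many $n$. This would solve the halting problem.

(4) Suppose the parameters are computable. Fix a rational open box that contains $\bfx^*$ and is contained in $\calD$. A state is in $\calD$ exactly when its trajectory enters this box at a rational time. Numerical integration with error bounds therefore enumerates rational boxes whose union is $\calD$. Thus $\mu(\calD\cap\calB_n)$ and $\mu(\calD\setminus\calB_n)$ are limits of computable increasing sequences, uniformly in $n$. If their sum $\mu(\calD)$ were computable, each could be computed to any accuracy. By Lemma \ref{lem_cubes}, this would again solve the halting problem.

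The parameters were arbitrary in the neighborhood given by Theorem \ref{thm_real}, which proves the final assertion. $\blacksquare$\\

\noindent{\it Proof of Corollary \ref{cor_learning}.} (1) Restrict a network with $N$ neurons to a line, and fix which ReLU units are active. The input of every neuron, and the output minus the threshold, are then Pfaffian functions whose order and degrees are bounded computably in $N$. By Khovanskii's theorem \cite{khovanskii}, each either vanishes identically or has a number of zeros bounded computably in $N$, independently of the weights. There are at most $2^N$ activation patterns. So the complexity of a sublevel set is bounded by a computable function of $N$. For polynomials and rational functions, it is bounded linearly in the degree. Theorem \ref{thm_main}(2) gives the claim.

(2) The measure of the set that a classifier labels stable can be computed within $1/k$. To do so, enumerate digit strings on which it stops until they cover measure $1-1/k$. The assumed algorithm would thus give an estimate within $2/k$ of $\mu(\calD)$, with probability at least $2/3$. Enumerate its finite sequences of coin tosses until estimates of total probability greater than $1/2$ lie in one interval of length $4/k$. This search ends, and at least one of these estimates is accurate. So $\mu(\calD)$ would be computable, contrary to Theorem \ref{thm_main}(4). $\blacksquare$\\

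Theorem \ref{thm_main} is a worst-case result about the model (\ref{eq_swing}). The number of generators is very large, and we have not estimated it. We do not claim that all line angles at $\bfx^*$ are below $\pi/2$. The trajectories used in the proof slip many poles before they settle, drawing energy from the nonzero injections. The theorem therefore does not cover stability criteria that forbid pole slipping or impose a deadline. Symmetry is essential to Lemma \ref{lem_memory}, and the proof does not decide what happens for generic parameters without symmetry.

\section{Conclusions}
For the classical model of a power system, approximating the solution of Zubov's equation and approximating the DOA are different problems. We have constructed one lossless network of identical generators for which the volume of the DOA cannot be computed. No computable rule gives a sufficient truncation threshold, polynomial degree or number of neurons for a prescribed classification error. The obstruction persists on an open set of symmetric parameters. Consequently, no method can guarantee a computable rate of convergence in volume for all such networks. A guarantee of this kind needs a further hypothesis, such as a bound on the settling time or a restriction on the trajectories that count as stable.

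\end{document}
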